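\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\PILP}{\mathrm{PILP}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hG}{\widehat{G}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Parametric Integer Programming with Varying Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In fixed dimension one can test in polynomial time whether
$Ax\leq b$ has an integral solution for every $b$ in a given integer
projection of a polyhedron (Kannan 1990; Eisenbrand and Shmonin 2008).
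We determine the complexity of this problem when the coefficients of
$r$ further inequalities vary together with $b$. For $r=1$, the case
of a varying objective function, it is coNP-complete. For $r=2$ it is
undecidable, even for knapsack problems with a fixed number of
variables. \medskip

\noindent We then study integer programs in which the objective and
the right-hand side vary independently. The largest gap between an
integer program and its linear relaxation, over all right-hand sides
and all normalized objectives, is NP-hard to compute for matrices with
nine columns. In fixed dimension it admits a fully polynomial
approximation scheme. In contrast, one can decide in polynomial time
in fixed dimension whether some right-hand side and some objective
have a unique optimal solution that satisfies given linear conditions.
\end{abstract}

\section{Introduction}

Our subject is \emph{parametric integer linear programming with $r$
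varying rows} ($\PILP_r$):
\begin{quote}
The input consists of a matrix $A\in\Q^{m\times n}$ and a rational
polyhedron $Q\subseteq\R^{m+rn+r+p}$. The task is to decide the
sentence
\begin{equation}\label{eq:pilp}
 \forall\,(b,C,d)\in Q/\Z^p\quad\exists\,x\in\Z^n:\qquad
 Ax\leq b,\quad Cx\geq d .
\end{equation}
\end{quote}
Here $b\in\R^m$, $C\in\R^{r\times n}$ and $d\in\R^r$, and
\[
 Q/\Z^p=\{v:(v,y)\in Q\text{ for some }y\in\Z^p\}
\]
is the \emph{integer projection} of $Q$.

For $r=0$ only the right-hand side varies. \citet{Kannan1990,Kannan1992}
solved this case in polynomial time for fixed $n$, $p$ and $\dim Q$,
and \citet{ES2008} removed the condition on $\dim Q$. As an
application they computed, for a given objective $c$, the largest
difference
\begin{equation}\label{eq:gap}
 \max\{cx:Ax\leq b\}-\max\{cx:Ax\leq b,\ x\in\Z^n\}
\end{equation}
over all $b$ for which both optima are finite. We denote this supremum
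by $\gap(A,c)$.

These algorithms extract from the matrix a short list of directions
along which the polyhedra of the family can be flat. They therefore
need all rows in advance, including the objective. Many questions about
a family of integer programs, however, concern all objectives at once.
One asks which points can be optimal, or how far a relaxation can be
from its integer hull. For a single $b$ such questions are easy in
fixed dimension, since the integer hull can be computed. For a single
$c$ they are covered by the results above. We ask what remains true
when both vary, and what happens when a further row varies too.

A varying row multiplies parameters with variables. With many such rows
one therefore expects an encoding of Hilbert's tenth problem, in which
each row tests one quadratic inequality. With few rows there is an
obstacle. One can use a row several times by placing the integral
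points in several layers and presenting a different vector to the row
in each layer. But the coefficients of $A$ that switch between layers
must be as large as these vectors, so this works only on a bounded
range. Without layers, two rows seem to give a single quadratic
equation, and solvability of such an equation in positive integers is
decidable \citep{GS2004}. We show that this obstacle cannot be overcome
with one row, and that it can be overcome with two.

\subsection*{Contributions of this paper}

For fixed $n$ and $p$ we obtain the following classification. The first
line is the theorem of Eisenbrand and Shmonin.
\begin{center}
\begin{tabular}{lll}
 $r=0$ & polynomial time & \\
 $r=1$ & coNP-complete for all $n,p\geq2$ & (Theorem \ref{thm:one})\\
 $r\geq2$ & undecidable for sufficiently large $n,p$ & (Theorem \ref{thm:two})
\end{tabular}
\end{center}
In the undecidable instances the system $Ax\leq b$ consists of bounds on
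single variables. The varying rows are then the weights and the profits
of a knapsack problem. In the proof, each row selects the part of the
other row that is being tested. The selection is reliable only if
certain products are small, and we establish this by a downward
induction over separated scales.

One natural question about a varying objective remains tractable. In
polynomial time we can decide whether there is a pair $(b,x)$ in a given
integer projection such that $x$ is the unique optimal solution for
\emph{some} objective (Theorem \ref{thm:vertex}). Thus we can search
among the vertices of all integer hulls of the family at once.

Optimal values behave differently. Let
\[
 \gap(A)=\sup\{\gap(A,c):\|c\|_1\leq1\},
\]
where $c$ is restricted to the cone generated by the rows of $A$. By
duality, this is the supremum of the Hausdorff distances, in the maximum
norm, between the polyhedra $\{x:Ax\leq b\}$ and their non-empty integer
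hulls. We prove that deciding $\gap(A)>\gamma$ is NP-complete for
$108\times9$ matrices (Theorem \ref{thm:gap}). For fixed $n$ we give a
fully polynomial approximation scheme (Theorem \ref{thm:fptas}).

\subsection*{Related work}

\citet{HS2007} computed $\gap(A,c)$ for programs in standard form and
studied it as a piecewise linear function of $c$. The vertices of all
integer hulls belonging to one matrix were investigated algebraically by
\citet{HM2002}. \citet{ER2025} describe these hulls by linear
inequalities, with bounds that depend on the magnitude of the entries of
$A$ rather than on their encoding length.

Other extensions of Kannan's theorem are known to be hard.
\citet{NP2020} proved NP-completeness for three alternating quantifiers
in fixed dimension. \citet{HNP2021} proved undecidability for four
alternating quantifiers and fixed algebraic coefficients of degree at
least three. In \eqref{eq:pilp} there are only two quantifiers and the
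input is rational. Presburger formulas whose coefficients depend on
integer parameters are treated by \citet{BGW2017} and \citet{BGNW2019}.

\citet{Jeroslow1973} derived the undecidability of integer programming
with many quadratic constraints from Matiyasevich's theorem. With one
quadratic inequality the problem is in NP \citep{DDM2017}; we use this
for $r=1$. Our NP-hardness proofs start from the quadratic congruences
of \citet{MA1978}, a standard source of hardness in fixed dimension. The
idea of forcing a worst translate to be half-integral, used in Section
\ref{sec:gap}, is familiar from hardness proofs for the covering radius
\citep{HR2012}.

\subsection*{Basic definitions and notation}

We write $P_b=\{x:Ax\leq b\}$, and $A_i$ is the $i$-th row of $A$. The
\emph{integer hull} of $P_b$ is the convex hull of $P_b\cap\Z^n$. It is
a polyhedron because $A$ is rational. After scaling the rows we may
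assume that $A$ is integral. The \emph{size} of rational data is their
binary encoding length. For fixed $n$, integer programs can be solved in
polynomial time \citep{Lenstra1983}, and the integer hull of a rational
polytope has polynomially many vertices \citep{CHKM1992}.

\begin{theorem}[{\citealp[Sections 4 and 5]{ES2008}}]\label{thm:ES}
For fixed $n$ and $p$, the problem $\PILP_0$ is solvable in polynomial
time. For fixed $n$, the number $\gap(A,c)$ is computable in polynomial
time.
\end{theorem}

\begin{theorem}[\citealp{MA1978}]\label{thm:MA}
It is NP-complete to decide, for given natural numbers $a$, $q$ and $h$,
whether there is an integer $w$ with
\begin{equation}\label{eq:MA}
 0\leq w\leq h,\qquad w^2\equiv a\pmod q .
\end{equation}
\end{theorem}

\noindent After reducing $a$ modulo $q$, replacing $h$ by
$\min\{h,q-1\}$ and discarding trivial instances, we have $0<a<q$ and
$0<h<q$. We assume this throughout.

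\section{Test sets and one varying row}\label{sec:one}

With one varying row $cx\geq d$, a counterexample to \eqref{eq:pilp} is
an integer program that is infeasible or has optimum value less than
$d$. Optimality can be checked against a finite set of vectors that does
not depend on $c$. This leaves only one non-linear condition.

Let $\Delta\geq1$ be an integer of polynomial size that bounds the
absolute values of all subdeterminants of $A$, and put
$\mu=n^2\Delta^2$. For $\sigma\in\{0,\dots,\mu\}^m$ let
\[
 T_\sigma=\{z\in\Z^n:Az\leq\sigma,\ \|z\|_\infty\leq n\Delta\}.
\]
The \emph{type} of a point $x\in P_b\cap\Z^n$ is the vector $\sigma$
with $\sigma_i=\min\{\lfloor b_i\rfloor-A_ix,\ \mu\}$.

\begin{lemma}\label{lem:test}
A point $x\in P_b\cap\Z^n$ of type $\sigma$ maximizes $c$ over
$P_b\cap\Z^n$ if and only if $cz\leq0$ for all $z\in T_\sigma$.
\end{lemma}

\begin{proof}
By a theorem of \citet{CGST1986}, a feasible integral point that is not
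optimal can be improved by a feasible integral step $z$ with
$\|z\|_\infty\leq n\Delta$. Every vector of this length satisfies
$A_iz\leq\mu$ for all $i$. So $x+z$ is feasible exactly if
$Az\leq\sigma$.
\end{proof}

We also need the theorem of \citet{DDM2017}. Consider a rational system
of non-strict linear inequalities and one non-strict quadratic
inequality, in which some variables are required to be integral. If it
is feasible, then it has a rational solution of polynomial size.

\begin{theorem}\label{thm:one}
For fixed $n$ and $p$, the problem $\PILP_1$ belongs to coNP. It is
coNP-hard if $n,p\geq2$.
\end{theorem}

\begin{proof}
We remove the $n+1$ coordinates $c,d$ from $Q$ by Fourier--Motzkin
elimination and test, by Theorem \ref{thm:ES}, whether each of the
polyhedra $P_b$ that occur contains an integral point. Suppose this is
so. It suffices to show that a false sentence has a counterexample
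$(b,c,d,y)\in Q$ of polynomial size, since Lenstra's algorithm can
verify it.

Take any counterexample, an optimal integral solution $x$ for it, and
the type $\sigma$ of $x$. Together they satisfy
\begin{equation}\label{eq:witness}
\begin{array}{ll}
 (b,c,d,y)\in Q,\quad Ax\leq b, & x\in\Z^n,\ y\in\Z^p,\\
 b_i<A_ix+\sigma_i+1 & \text{for all $i$ with }\sigma_i<\mu,\\
 cz\leq0 & \text{for all vertices $z$ of }\operatorname{conv}T_\sigma,\\
 cx<d .
\end{array}
\end{equation}
This system has polynomial size. In each of its solutions the type of
$x$ is at most $\sigma$, so $x$ is optimal by Lemma \ref{lem:test}.
Hence every solution is a counterexample.

It remains to deal with the strict inequalities. Write $u=(b,c,d)$ and
scale the linear constraints to be integral. Let $D$ be a bound of
polynomial size on the subdeterminants of their coefficient matrix,
extended by the $0/1$ column that marks the strict ones. For fixed
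integral $x$ and $y$, consider two linear programs over the linear
constraints of \eqref{eq:witness}, with $<$ replaced by $\leq$. The
first maximizes the smallest slack of the formerly strict inequalities.
The second maximizes $d-cx$. Both have integral data and a positive,
possibly infinite, value. By Cramer's rule both values are at least
$1/D$.

So there are integral $x,y$ and two points $u',u''$ satisfying the
non-strict linear constraints, such that $u'$ has slack at least $1/D$
in the formerly strict ones and $d''-c''x\geq1/D$. These conditions on
$(u',u'',x,y)$ are non-strict, and only the last is quadratic. They
therefore have a solution of polynomial size. For a sufficiently small
$\varepsilon>0$ of polynomial size, the point
$(1-\varepsilon)u''+\varepsilon u'$ solves \eqref{eq:witness} together
with $x$ and $y$.

For hardness, take an instance of \eqref{eq:MA}. The parameters are
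integers $w$ and $y$ with $0\leq w\leq h$, and we write $v=a+qy$. The
variables are $e$ and $x$. The fixed rows
\[
 0\leq e\leq1,\qquad |x-w|\leq2he,\qquad |x+w|\leq2h(1-e)
\]
have exactly two integral solutions, $(e,x)=(0,w)$ and $(1,-w)$. The
varying row is $2ve+wx\geq v+1$. The first point satisfies it if and
only if $w^2>v$, and the second if and only if $w^2<v$. Thus the
sentence is true exactly if \eqref{eq:MA} has no solution.
\end{proof}

\section{Vertices of a parametric integer hull}\label{sec:vertex}

We now let $c$ range over all of $\R^n$, independently of $b$. A point
is the unique optimal solution for some $c$ if and only if it is a
vertex of the integer hull. A feasible point is not a vertex if it is a
convex combination of other integral points of $P_b$. This condition is
bilinear, since both the points and their weights are unknown. We show
that the weights can be taken from a list that depends only on $n$.

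The tool is a theorem of \citet{Hensley1983}; see also \citep{LZ1991}.
It states that a $k$-dimensional lattice polytope with exactly one
interior lattice point has volume bounded in terms of $k$. Let $V(n)$ be
an integer that bounds the normalized volume of all such simplices with
$k\leq n$. Volume is normalized so that a unimodular simplex has volume
one.

\begin{lemma}\label{lem:average}
Let $P\subseteq\R^n$ be convex and let $S=P\cap\Z^n$. If $x\in S$ lies
in the convex hull of $S\setminus\{x\}$, then $x$ is the arithmetic mean
of at most $V(n)$ points of $S\setminus\{x\}$, with repetitions allowed.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $x$ lies in the relative interior of a
simplex with vertices in $S\setminus\{x\}$. Among these simplices choose
one, $\Sigma$, with the fewest integral points.

Suppose that the relative interior of $\Sigma$ contains an integral
point $y\neq x$. Then $y\in S$, because $P$ is convex. The simplices
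spanned by $y$ and a facet of $\Sigma$ cover $\Sigma$, so $x$ lies in
the relative interior of a face of one of them. This face has its
vertices in $S\setminus\{x\}$, is contained in $\Sigma$, and misses a
vertex of $\Sigma$. This contradicts the choice of $\Sigma$.

Hence the normalized volume $v$ of $\Sigma$, taken with respect to the
integral points of its affine hull, is at most $V(n)$. By Cramer's rule
the barycentric coordinates of $x$ are multiples of $1/v$. So $x$ is the
mean of $v$ vertices of $\Sigma$.
\end{proof}

\begin{theorem}\label{thm:vertex}
There is an algorithm that, given $A\in\Q^{m\times n}$ and a rational
polyhedron $Q\subseteq\R^{m+n+p}$, decides whether there are
$(b,x)\in Q/\Z^p$ and $c\in\R^n$ such that $x$ is the unique optimal
solution of $\max\{cz:Az\leq b,\ z\in\Z^n\}$. It runs in polynomial time
if $n$ and $p$ are fixed.
\end{theorem}

\begin{proof}
Add the inequalities $Ax\leq b$ to $Q$ and treat $x$ as $n$ further
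integer parameters. Consider the following system in vectors
$z^{l,i}\in\Z^n$, where $1\leq l\leq n$ and $1\leq i\leq V(n)$:
\begin{equation}\label{eq:nonvertex}
 Az^{l,i}\leq b-Ax\ \text{ for all }l,i,\qquad
 \sum_i z^{l,i}=0\ \text{ for all }l,\qquad
 \sum_l z^{l,1}_l\geq1 .
\end{equation}
If it has a solution, then $z^{l,1}\neq0$ for some $l$. Now $x$ is the
mean of the feasible points $x+z^{l,i}$, so it is not a vertex of the
integer hull.

Conversely, suppose that $x$ is not a vertex. Lemma \ref{lem:average}
yields at most $V(n)$ non-zero feasible steps whose sum is zero. One of
them has a positive coordinate, say the $l$-th. Call this step
$z^{l,1}$, call the others $z^{l,2},z^{l,3},\dots$, and set all
remaining vectors to zero. This solves \eqref{eq:nonvertex}.

The answer is therefore negative exactly if \eqref{eq:nonvertex} is
solvable for all parameters. This is an instance of $\PILP_0$ with
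$n^2V(n)$ variables and $n+p$ integer parameters, and Theorem
\ref{thm:ES} applies.
\end{proof}

\begin{remark}
As an example, let $B\in\Z^{n\times n}$ be non-singular, and consider
Gomory's corner polyhedra, the integer hulls of $\{x:Bx\leq b\}$ with
$b\in\Z^n$. For fixed $n$ we can compute in polynomial time the maximum
of $\|x-B^{-1}b\|_\infty$ over all $b$ and all vertices $x$. By
translation we may take $x=0$. Then $0\leq b_i<|\det B|$, since
otherwise both vectors $\pm\det(B)B^{-1}e_i$ would be feasible. The
distance is a multiple of $1/\det B$. Hence binary search with Theorem
\ref{thm:vertex}, for each coordinate and each sign, finds the maximum.
\end{remark}

\section{Two varying rows and undecidability}\label{sec:two}

\begin{theorem}\label{thm:two}
There are fixed $n$ and $p$ and a fixed matrix $A$, whose rows are unit
vectors and negative unit vectors, such that $\PILP_2$ with this matrix
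is undecidable.
\end{theorem}

Let $S$ be a recursively enumerable set of natural numbers that is not
recursive. By the Davis--Putnam--Robinson--Matiyasevich theorem
\citep{Matiyasevich1993}, there is an integral polynomial $P$ such that
$\nu\in S$ if and only if $P(\nu,\xi)=0$ for some non-negative integral
vector $\xi$. With auxiliary unknowns this equation becomes a system of
linear equations and $k\geq1$ equations of the form $\xi''=\xi\xi'$.
Each of the latter is equivalent to $y=aN$ in the new unknowns $a=\xi$,
$N=4\xi'+4$ and $y=4\xi''+4\xi$.

We obtain a linear system $\mathcal L(\nu)$ in a fixed number of
non-negative integer unknowns, among them $a_j,N_j,y_j$ for
$j=1,\dots,k$. In every solution each $N_j$ is a positive multiple of
$4$. Moreover, $\nu\in S$ if and only if some solution satisfies
\begin{equation}\label{eq:products}
 y_j=a_jN_j,\qquad j=1,\dots,k .
\end{equation}
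We construct a knapsack problem whose infeasibility certifies
\eqref{eq:products}.

Here is the idea. Item $j$ has weight $f_j$ and profit $g_j=f_j+a_j$,
and its multiplicity lies between $-N_j$ and $N_j$. The weights grow
quickly. Parameters $F_j$ and $G_j$ claim to be the total weight and
the total profit of the first $j$ items at full multiplicity. If all
claims are correct, then $G_j-F_j=\sum_{i\leq j}a_iN_i$, which gives
access to the products. A capacity that excludes the later items lets us
test that a claim is not too small. To rule out claims that are too
large, we shift both rows by a weighted sum $s$ of all errors and test
that $s=0$. The difficulty is that a non-zero shift may invalidate all
these tests, including the test for $s=0$ itself. Lemma
\ref{lem:sound} resolves this.

\subsection*{The knapsack problem}

Let $\kappa=\sum_{j=1}^k100^j$ and $\Lambda=10\kappa$. The integer
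parameters are the unknowns of $\mathcal L(\nu)$ and further integers
$G_1,\dots,G_k$. Put $G_0=0$ and define the following affine functions
of the parameters:
\begin{align*}
 Y&=1+\sum_{j=1}^k(a_j+y_j),\\
 F_j&=G_j-\sum_{i\leq j}y_i, & H_j&=G_j+Y && (0\leq j\leq k),\\
 f_j&=10\Lambda H_{j-1}, & g_j&=f_j+a_j && (1\leq j\leq k),
\end{align*}
and $T=2\Lambda H_k$. We call the parameters \emph{admissible} if they
satisfy $\mathcal L(\nu)$ and $G_j\geq4f_j$ for $j=1,\dots,k$. In this
case the $G_j$ increase, and for $j\geq1$ we have
\begin{equation}\label{eq:scales}
 0.99\,G_j\leq G_j-Y\leq F_j\leq G_j,\qquad
 0<f_j\leq g_j\leq1.01f_j .
\end{equation}
The true totals, the errors and the shift are
\[
 \hF_j=\sum_{i\leq j}f_iN_i,\quad \hG_j=\sum_{i\leq j}g_iN_i,\quad
 \delta_j=F_j+G_j-\hF_j-\hG_j,\quad s=\sum_{j=1}^k100^j\delta_j .
\]

A \emph{test} is a pair of numbers $(\alpha,\beta)$. We say that it is
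\emph{hit} if there is an $x\in\Z^k$ with
\[
 |x_j|\leq N_j\ \text{ for all }j,\qquad gx+s>\alpha,\qquad fx+s<\beta .
\]
We use the following list of tests:
\begin{align*}
 U_j&=(G_j,\ \Lambda H_j),\qquad L_j=(-5\Lambda H_j,\ -F_j)
   && (0\leq j\leq k),\\
 M_j&=\bigl(\tfrac12(G_j+G_{j-1}),\
       \tfrac12(G_j+G_{j-1})+f_j-2H_{j-1}\bigr) && (1\leq j\leq k),\\
 R&=(-3T,\ -T).
\end{align*}
Both entries of $M_j$ lie between $G_j/2$ and $3G_j/4$. In particular,
all entries of $U_j$, $L_j$ and $M_j$ lie between $-5\Lambda H_j$ and
$\Lambda H_j$, and every test in the list has $\beta\leq T/2$.

The integer variables of the knapsack problem are $x,x'\in\Z^k$, a
variable $u$, and a variable $e_\tau$ for each test
$\tau=(\alpha_\tau,\beta_\tau)$ in the list. Their bounds are
\begin{equation}\label{eq:bounds}
 -N_j\leq x_j\leq N_j,\qquad N_j\leq x'_j\leq N_j,\qquad
 0\leq e_\tau\leq1,\qquad u\geq0 .
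\end{equation}
Under these bounds the affine function
\[
 s(x')=\sum_{j=1}^k100^j\Bigl(F_j+G_j-\sum_{i\leq j}(f_i+g_i)x'_i\Bigr)
\]
has the value $s$. The two varying rows are
\begin{align}
 fx+s(x')+\sum_\tau(2T-\beta_\tau)e_\tau+Tu&\leq2T-\tfrac12,
   \label{eq:weight}\\
 gx+s(x')+\sum_\tau(10T-\alpha_\tau)e_\tau+3Tu&\geq10T+\tfrac12 .
   \label{eq:profit}
\end{align}
All coefficients and right-hand sides are affine functions of the
parameters and take values in $\frac12\Z$. If $e_\tau=1$ for exactly one
$\tau$, then the two rows say that $x$ hits the test
$(\alpha_\tau-3Tu,\ \beta_\tau-Tu)$.

\subsection*{Infeasibility and products}

\begin{lemma}\label{lem:complete}
Every solution of $\mathcal L(\nu)$ that satisfies \eqref{eq:products}
extends to admissible parameters for which
\eqref{eq:bounds}--\eqref{eq:profit} has no integral solution.
\end{lemma}

\begin{proof}
Define $G_j=G_{j-1}+g_jN_j$ recursively. This is admissible because
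$N_j\geq4$. We have $G_j=\hG_j$, and \eqref{eq:products} gives
$F_j=\hF_j$. Hence $s=0$. Within the bounds, $|fx|$ and $|gx|$ are at
most $T/2$.

If at least two of the $e_\tau$ equal $1$, then the left-hand side of
\eqref{eq:weight} is at least $-T/2+3T>2T$. If all $e_\tau$ vanish, then
\eqref{eq:weight} gives $u\leq2$, and the left-hand side of
\eqref{eq:profit} is less than $7T$. So $e_\tau=1$ for exactly one
$\tau$. If $u\geq1$ or $\tau=R$, then \eqref{eq:weight} requires
$fx<-T/2$, which is impossible. It remains to show that none of the
tests $U_j,L_j,M_j$ is hit.

Suppose first that $x_i\neq0$ for some $i>j$, and take the largest such
$i$. If $x_i>0$, then $fx\geq f_i-F_{i-1}\geq\Lambda H_j$. If $x_i<0$,
then $gx\leq-g_i+G_{i-1}\leq-5\Lambda H_j$. In both cases $x$ hits no
test with index $j$.

Now suppose that $x_i=0$ for all $i>j$. Then $gx\leq G_j$ and
$fx\geq-F_j$, so $x$ hits neither $U_j$ nor $L_j$. Let
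$M_j=(\alpha,\beta)$. If $x_j\leq N_j/2$, then
$gx\leq g_jN_j/2+G_{j-1}=\alpha$. Otherwise $x_j\geq N_j/2+1$, and
\[
 fx\geq f_jN_j/2+f_j-F_{j-1}
   =\alpha+f_j-G_{j-1}-F_{j-1}-y_j/2\geq\beta .
\]
So $x$ does not hit $M_j$ either.
\end{proof}

\begin{lemma}\label{lem:sound}
If the parameters are admissible and
\eqref{eq:bounds}--\eqref{eq:profit} has no integral solution, then
\eqref{eq:products} holds.
\end{lemma}

\begin{proof}
By assumption no test in the list is hit, and neither is any of the
tests $(-3lT,-lT)$ with $l=1,2,\dots$. We prove
\begin{equation}\label{eq:ind}
 s+\hF_j<\Lambda H_j\qquad\text{and}\qquad s-\hG_j>-5\Lambda H_j
\end{equation}
by downward induction on $j=k,\dots,0$.

We first record a consequence of \eqref{eq:ind}. Let
$x=(N_1,\dots,N_j,0,\dots,0)$. By \eqref{eq:ind}, the point $x$
satisfies the weight condition of $U_j$, and $-x$ satisfies the profit
condition of $L_j$. Neither test is hit, so the other two conditions
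fail. This means
\begin{equation}\label{eq:sandwich}
 \hF_j-F_j\leq s\leq G_j-\hG_j,\qquad\text{and in particular}\quad
 \delta_j\geq0 .
\end{equation}

\emph{The case $j=k$.} If $s<-T$, then $-3lT<s<-lT$ for some integer
$l\geq1$, and $x=0$ hits the corresponding test. So $s\geq-T$. The
definition of $s$ gives $s+\hF_k+\hG_k\leq2\kappa G_k$. This implies the
first inequality in \eqref{eq:ind}. It also implies
\[
 s-\hG_k\geq2s-2\kappa G_k\geq-2T-2\kappa G_k>-5\Lambda H_k .
\]

\emph{The step from $j$ to $j-1$.} Let $j\geq1$, and assume
\eqref{eq:ind}, hence \eqref{eq:sandwich}, for all indices from $j$ to
$k$. For $i>j$ we have $\delta_i\geq0$, and for $i<j$ we have
$\delta_i\geq-(\hF_{j-1}+\hG_{j-1})$. Therefore
\begin{equation}\label{eq:star}
 0\leq100^j\delta_j\leq s+(\hF_{j-1}+\hG_{j-1})\sum_{1\leq i<j}100^i .
\end{equation}

We begin by showing that the claims with index $j$ are nearly correct.
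By \eqref{eq:sandwich} we have $s\leq G_j$ and
$\hF_{j-1}+\hG_{j-1}\leq\hF_j+\hG_j\leq2G_j$. So \eqref{eq:star} yields
$\delta_j\leq(\frac1{100}+\frac2{99})G_j\leq0.04\,G_j$. With
\eqref{eq:scales} we obtain
\[
 2.01\,\hF_j\geq\hF_j+\hG_j=F_j+G_j-\delta_j\geq1.95\,G_j,
\]
so $\hG_j\geq\hF_j\geq0.97\,G_j$. Using \eqref{eq:sandwich} again,
\begin{equation}\label{eq:span}
 s\leq0.03\,G_j\qquad\text{and}\qquad
 s+\hF_j\geq2\hF_j-F_j\geq0.94\,G_j .
\end{equation}

Next we use $M_j=(\alpha,\beta)$ to bound the true totals with index
$j-1$. Walk from $x=0$ to $x=(N_1,\dots,N_j,0,\dots,0)$ as follows.
Raise the first $j-1$ coordinates in unit steps to their upper bounds.
Then, if $x_j<N_j$, reset them to zero and raise $x_j$ by one in a
single step, and repeat. A step of the first kind increases $fx+s$ by
some $f_i\leq H_{j-1}$. A step of the second kind changes it by
$f_j-\hF_{j-1}$.

By \eqref{eq:span}, the value $fx+s$ starts below $\alpha$ and ends
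above $\beta$. It never lies strictly between them, because $gx\geq fx$
along the walk and $M_j$ is not hit. So some step increases it by at
least $\beta-\alpha=f_j-2H_{j-1}>H_{j-1}$. This must be a step of the
second kind, and we conclude that
\[
 \hF_{j-1}\leq2H_{j-1},\qquad \hG_{j-1}\leq3H_{j-1}.
\]

Finally we bound the shift. Now \eqref{eq:star} gives
$0\leq\delta_j\leq s+5\kappa H_{j-1}$, while \eqref{eq:sandwich} gives
\[
 2s\leq2(G_j-\hG_j)=\delta_j+(G_j-F_j)-(\hG_j-\hF_j)\leq\delta_j+Y .
\]
Hence $-5\kappa H_{j-1}\leq s\leq5\kappa H_{j-1}+Y$. It follows that
$|s|+\hG_{j-1}\leq(5\kappa+4)H_{j-1}<\Lambda H_{j-1}$, which implies
\eqref{eq:ind} for $j-1$.

\emph{Conclusion.} For $j=0$, inequality \eqref{eq:sandwich} says that
$s=0$. Since all $\delta_j$ are non-negative, they all vanish. By
\eqref{eq:sandwich} we have $\hF_j\leq F_j$ and $\hG_j\leq G_j$, and
$\delta_j=0$ forces equality in both. Thus
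\[
 \sum_{i\leq j}a_iN_i=\hG_j-\hF_j=G_j-F_j=\sum_{i\leq j}y_i
\]
for all $j$, and \eqref{eq:products} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $A$ be the matrix of \eqref{eq:bounds}, and let $(C,d)$ consist of
the rows \eqref{eq:weight} and \eqref{eq:profit}, the first multiplied
by $-1$. Admissibility is a system of linear constraints on the integer
parameters, and $(b,C,d)$ is an affine function of them. The graph of
this function over the constraints is a rational polyhedron $Q_\nu$,
which can be computed from $\nu$. The matrix $A$ and the numbers $n$ and
$p$ do not depend on $\nu$. By Lemmas \ref{lem:complete} and
\ref{lem:sound}, the sentence \eqref{eq:pilp} for $A$ and $Q_\nu$ is
false if and only if $\nu\in S$.
\end{proof}

\section{Integer programming gaps}\label{sec:gap}

In the hardness proofs above, the polyhedron $Q$ ties the varying rows
to the right-hand side. No such tie is available for $\gap(A)$: the
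right-hand side is arbitrary and the objective is only normalized.
Nevertheless the problem is hard.

\begin{theorem}\label{thm:gap}
For fixed $n$, deciding whether $\gap(A)>\gamma$ for given
$A\in\Q^{m\times n}$ and $\gamma\in\Q$ belongs to NP. The problem is
NP-hard for $m=108$ and $n=9$.
\end{theorem}

The reduction has three steps. First we express \eqref{eq:MA} by eight
conditions on a number $t\in[0,1]$ and a translate of $\Z^3$. Then we
merge them into a single homogeneous condition on $t$ and a translate of
$\Z^7$. At the end, $t$ becomes the objective and the translate becomes
the right-hand side.

Given $a$, $q$ and $h$, put $L=4q^2$ and $\eta=1/(6q^2)$. Let
$D(\xi)=\max\{-\xi,\xi-1\}$. This function is non-negative at the
integers, and on $[0,1]$ it equals minus the distance to $\Z$. For
$z\in\R^3$ let $\rho(z)=\max\{0,D(z_1),D(z_2)\}$, which is the distance
of $(z_1,z_2)$ from the unit square in the maximum norm. Define
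\begin{align*}
 \psi_{1,2}(z,t)&=\pm(t-z_1)+L\rho(z), & \psi_6(z,t)&=D(z_3),\\
 \psi_{3,4}(z,t)&=\pm(tz_1-z_2)+L\rho(z), & \psi_7(z,t)&=D(qz_1-z_3),\\
 \psi_5(z,t)&=h/q-t, & \psi_8(z,t)&=D(qz_2-a/q-z_3).
\end{align*}
Each $\psi_j$ is affine in $t$. For fixed $t$ it is a maximum of affine
functions of $z$, which we call its \emph{pieces}. There are
$4\cdot5+1+3\cdot2=27$ pieces in total.

\begin{lemma}\label{lem:eight}
\begin{enumerate}
\item[(a)] If \eqref{eq:MA} is solvable, then there are $t\in[0,1]$ and
a translate of $\Z^3$ on which all the functions $\psi_j(\cdot,t)$ are
non-negative.
\item[(b)] Otherwise, for every $t\in[0,1]$, every translate of $\Z^3$
contains a point $z$ with $\|z\|_\infty\leq q$ and
$\psi_j(z,t)\leq-\eta$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w$ be a solution, so that $0<w<q$. Take $t=w/q$ and
$z^*=(t,t^2,0)$, and let $z\in z^*+\Z^3$. Then $\psi_5\geq0$, and the
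arguments of $D$ in $\psi_6,\psi_7,\psi_8$ are integers. If
$(z_1,z_2)=(t,t^2)$, then $\psi_1,\dots,\psi_4$ vanish. Otherwise
$\rho(z)\geq1/q^2$, and both $|t-z_1|$ and $|tz_1-z_2|$ are at most
$2+2\rho(z)\leq L\rho(z)$.

(b) Suppose that the assertion fails for some $t$ and some translate,
and let $z$ be the point of this translate in $[0,1)^3$. From
$\psi_1,\dots,\psi_6$ we get
\[
 |t-z_1|<\eta,\qquad |tz_1-z_2|<\eta,\qquad t<h/q+\eta,
\]
and $z_3$ is at distance less than $\eta$ from $\Z$. By adding an
integer to $z_3$ we can move the argument of $D$ in $\psi_7$, or that in
$\psi_8$, into $[0,1]$, and the new point still has norm at most $q$. So
there are integers $w$ and $y$ with
\[
 |qz_1-w|<2\eta,\qquad |qz_2-a/q-y|<2\eta .
\]
Then $|z_1-w/q|<\eta$ and $|t-w/q|<2\eta$. This gives
$-2\eta<w<h+3q\eta$, so $0\leq w\leq h$. It also gives
$|z_2-w^2/q^2|<4\eta$. Therefore
\[
 |w^2-a-qy|<4q^2\eta+2q\eta<1,
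\]
and $w$ solves \eqref{eq:MA}, a contradiction.
\end{proof}

Let $B=q(L+2)$ and $M=15B$. For $i\in\{0,1\}$, every piece
$\pi z+\pi_0$ of $\psi_j(\cdot,i)$ satisfies $|\pi_0|\leq B$, and
$|\pi z|\leq B$ whenever $\|z\|_\infty\leq q$.

The set $\{\pm1\}^4$ consists of eight antipodal pairs. Number them, and
let $j(v)=j(-v)$ be the number of the pair containing $v$. For
$i\in\{0,1\}$, let $\Phi_i$ be the list of the $54$ linear forms
\begin{equation}\label{eq:forms}
 \ell(e,z)=(M+\pi_0)\,\frac{v\cdot e}{2}+\pi z,\qquad
 (e,z)\in\R^4\times\R^3,
\end{equation}
where $v\in\{\pm1\}^4$ and $\pi z+\pi_0$ is a piece of
$\psi_{j(v)}(\cdot,i)$. Let $\varphi_i$ be the maximum of the forms in
$\Phi_i$, and put $\varphi_t=(1-t)\varphi_0+t\varphi_1$.

\begin{lemma}\label{lem:merge}
\begin{enumerate}
\item[(a)] If \eqref{eq:MA} is solvable, then there are $t\in[0,1]$ and
$\zeta^*\in\R^7$ such that $\varphi_t\geq M$ on $\zeta^*+\Z^7$.
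\item[(b)] Otherwise, for every $t\in[0,1]$, every translate of $\Z^7$
contains a point $\zeta$ with $\|\zeta\|_\infty\leq q$ and
$\varphi_t(\zeta)\leq M-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $t$ and $z^*+\Z^3$ from Lemma \ref{lem:eight}(a), and let
$\zeta^*=(\frac12\mathbf 1,z^*)$, where $\mathbf 1$ is the all-one
vector. For $(e,z)\in\zeta^*+\Z^7$, let $v$ be the sign vector of $e$.
Then $v\cdot e/2\geq1$. Since $M+\pi_0>0$, we get
$\varphi_i(e,z)\geq M+\psi_{j(v)}(z,i)$ for $i=0,1$. Hence
$\varphi_t(e,z)\geq M+\psi_{j(v)}(z,t)\geq M$.

(b) Apply Lemma \ref{lem:eight}(b) to the last three coordinates of the
translate to obtain $z$ and $j$. The first four coordinates range over
$\frac12\mathbf 1+\theta+\Z^4$ for some
$\theta\in[-\frac12,\frac12]^4$. This set contains $v/2+\theta$ for
every $v\in\{\pm1\}^4$. It suffices to find $v$ such that
$e=v/2+\theta$ satisfies
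\begin{equation}\label{eq:upper}
 \varphi_i(e,z)\leq M+\psi_j(z,i),\qquad i=0,1 .
\end{equation}
Call a sign vector $v'$ \emph{harmless} if $v'\cdot e/2\leq3/4$. The
forms \eqref{eq:forms} that belong to a harmless vector have value at
most $\frac34(M+B)+B=M-2B\leq M+\psi_j(z,i)$.

If $\|\theta\|_1\geq1/2$, choose $v$ with $v\cdot\theta=-\|\theta\|_1$.
Then $\|e\|_1=2-\|\theta\|_1\leq3/2$, and all sign vectors are harmless.

If $\|\theta\|_1<1/2$, choose $v$ in the $j$-th antipodal pair with
$v\cdot\theta\leq0$. Every $v'\neq v$ has $v'\cdot v\leq2$ and is
therefore harmless. Moreover $v\cdot e/2\leq1$, so the forms belonging
to $v$ have value at most $M+\psi_j(z,i)$. In both cases
\eqref{eq:upper} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $K=(q+2)/\eta$. The matrix $A$ acts on $(x,u_0,u_1)\in\R^7\times\R^2$
and has the $108$ integral rows
\[
 K\ell(x)-u_i,\qquad \ell\in\Phi_i,\quad i=0,1 .
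\]
We claim that $\gap(A)>KM-1$ if and only if \eqref{eq:MA} is solvable.

Suppose that it is solvable, and take $t$ and $\zeta^*$ from Lemma
\ref{lem:merge}(a). Let $b=A(-\zeta^*,0,0)$, and maximize
$-(1-t)u_0-tu_1$. The constraints read
$u_i\geq K\varphi_i(x+\zeta^*)$. The point $(-\zeta^*,0,0)$ is feasible
and has value $0$. Feasible integral points exist, and each has value at
most $-KM$. As $A$ is rational, the linear program is then bounded as
well. Hence $\gap(A)\geq KM$.

Suppose that \eqref{eq:MA} is not solvable. Take any $b$ and any $c$
with $\|c\|_1\leq1$ for which the linear program has an optimal solution
$(x,u_0,u_1)$. Since $u_0$ and $u_1$ can be increased freely, we can
write $c=(c',-\lambda(1-t),-\lambda t)$ with $\lambda,t\in[0,1]$. Choose
$\zeta\in-x+\Z^7$ by Lemma \ref{lem:merge}(b). The integral point
\[
 \bigl(x+\zeta,\ \lceil u_0+K\varphi_0(\zeta)\rceil,\
 \lceil u_1+K\varphi_1(\zeta)\rceil\bigr)
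\]
is feasible. Its value falls short of the optimum by at most
\[
 |c'\zeta|+\lambda\bigl(K\varphi_t(\zeta)+1\bigr)
 \leq q+K(M-\eta)+1=KM-1 .
\]
This proves the claim.

For membership in NP, let $A$ be any integral matrix with
$\gap(A)>\gamma$. After an integral translation there are $b$, $c$ and
$x\in P_b$ such that $\|c\|_1\leq1$, the origin is an optimal integral
solution, and $cx>\gamma$. Let $\sigma$ be the type of the origin. We
replace $c$ by a vertex of the polytope
\[
 \{c:\|c\|_1\leq1,\ cz\leq0\text{ for all }z\in T_\sigma\}
\]
that maximizes $cx$. This vertex has polynomial size. Next we replace
$x$ by a solution of polynomial size of the feasible linear system
\[
 cx>\gamma,\qquad A_ix<\sigma_i+1\ \text{ for all $i$ with }\sigma_i<\mu,
\]
and we set $b_i=\max\{A_ix,0\}$. The new type of the origin is at most
$\sigma$, so the origin is still optimal by Lemma \ref{lem:test}. Thus
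$(b,c)$ has polynomial size and the difference \eqref{eq:gap} exceeds
$\gamma$. For fixed $n$ this can be checked in polynomial time.
\end{proof}

The two cases in this reduction differ by an exponentially small
relative amount. The next theorem shows that some such high precision is
needed.

\begin{theorem}\label{thm:fptas}
There is an algorithm that, given $A\in\Q^{m\times n}$ and a rational
$\varepsilon\in(0,1]$, computes a number $\gamma$ with
$\gamma\leq\gap(A)\leq(1+\varepsilon)\gamma$. For fixed $n$ its running
time is polynomial in the input size and in $1/\varepsilon$.
\end{theorem}

\begin{proof}
Consider all cones obtained by intersecting a closed orthant with a cone
generated by linearly independent rows of $A$. For fixed $n$ there are
polynomially many of them, and each has a bounded number of extreme
rays. Scale the generators of these rays to have $\ell_1$-norm one. A
\emph{candidate} is a combination of at most $n$ generators of one cone
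whose coefficients are non-negative multiples of $\varepsilon/n$ with
sum at most $1+\varepsilon$. By Theorem \ref{thm:ES} we can compute the
maximum $\gamma$ of $\gap(A,c')/(1+\varepsilon)$ over all candidates
$c'$ within the stated time. Since $\|c'\|_1\leq1+\varepsilon$, we have
$\gamma\leq\gap(A)$.

Conversely, take $b$ and $c$ with $\|c\|_1\leq1$ for which both optima
in \eqref{eq:gap} are finite, and let $x^*$ be optimal for the linear
program. By duality, $c$ lies in a cone $\mathcal C$ generated by
linearly independent rows that are tight at $x^*$. Write $c$ as a
non-negative combination of at most $n$ generators of the intersection
of $\mathcal C$ with an orthant containing $c$. The coefficients sum to
$\|c\|_1$. Rounding them up to multiples of $\varepsilon/n$ gives a
candidate $c'$ with $c'\in\mathcal C$ and $c'-c\in\mathcal C$. So $x^*$
is optimal for $c'$, and $c'(x^*-z)\geq c(x^*-z)$ for all $z\in P_b$.
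Hence the difference \eqref{eq:gap} is at most
$\gap(A,c')\leq(1+\varepsilon)\gamma$.
\end{proof}

\begin{remark}
We have not determined the smallest dimensions in which Theorems
\ref{thm:two} and \ref{thm:gap} hold. We also leave open the complexity,
in fixed dimension, of the largest distance between optimal fractional
and integral \emph{solutions} over all $b$ and $c$. Section
\ref{sec:vertex} settles this only for corner polyhedra.
\end{remark}

\end{document}
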